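# What Is a Lipschitz Gradient in the Context Worth? Acceleration in Online Contextual Learning with Smooth Concave Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an agent that observes contexts $c_t\in[0,1]^d$, selects actions in a bounded convex subset of $\mathbb R^k$, and receives the gradient of its reward with noise of known level $\sigma\le 1$. The reward is concave and smooth in the action and Lipschitz in the context, and regret is measured against the best unrestricted policy. Recent work also assumes that the *gradient* is Lipschitz in the context. We determine what this extra assumption is worth. In the worst case over $k$, and up to constants depending only on $d$, the minimax regret is

$$\sigma^{\frac{2}{d+2}}T^{\frac{d+1}{d+2}}+T^{\frac{2d-1}{2d+1}}\ \text{ with the assumption,}\qquad \sigma^{\frac{2}{d+2}}T^{\frac{d+1}{d+2}}+T^{\frac{d^2+2d-1}{d^2+3d+1}}\ \text{ without it.}$$

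Thus the assumption is worth nothing at a constant noise level, and a polynomial factor with exact gradients. Both exact-gradient rates improve on the $T^{d/(d+1)}$ obtained by binning existing algorithms. The upper bounds hold for every $k$ and every fixed context sequence. The lower bounds hold for randomized algorithms and uniformly distributed contexts, once $k$ is of order $T^4$.

## KEYWORDS

Contextual learning, Accelerated gradient methods, Minimax regret

## 1 INTRODUCTION

A controller that sees the weather before choosing its set points faces a different optimization problem in every round. When the context is continuous, it may never see the same problem twice. It can learn only because nearby contexts pose similar problems, so the meaning of "similar" matters.

The standard meaning is that the reward is Lipschitz in the context. One then divides the context space into bins and runs a separate learner in each [1, 10, 13]. For concave rewards with noisy feedback, this gives regret of order $T^{(d+1)/(d+2)}$, up to logarithms and factors depending on $k$. Other work treats nonconvex losses with two-point feedback [8], or fits the solution map of a strongly convex problem in a function basis [7].

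Najjar, Baharav and Bistritz [14] consider gradient feedback. For their algorithm, Congrad, they state an $O(T^{(d+1)/(d+2)})$ bound against a fixed finite-dimensional policy class, independent of $k$. They make two similarity assumptions: both the reward and its gradient are Lipschitz in the context. Binned gradient ascent already attains this rate under the first assumption alone. *What does the second one buy?*

We answer this question for rewards that are smooth in the action. The best guarantee we can extract from existing results comes from running an optimistic gradient method [2, 16, 17] in each bin. With exact gradients, a bin of side $s$ then costs $O(1)$ plus $O(s)$ per visit, for a total of order $s^{-d}+sT$, or $T^{d/(d+1)}$ after tuning. This holds with or without the second assumption. We show that it is suboptimal in both cases, and that the two optimal exponents differ.

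| Exponent of $T$ | General $d$ | $d=1$ | $d=2$ |
|---|---|---|---|
| Constant noise, either class (tight) | $\frac{d+1}{d+2}$ | $2/3$ | $3/4$ |
| Exact gradients, binned optimistic method | $\frac{d}{d+1}$ | $1/2$ | $2/3$ |
| **Exact gradients, Lipschitz reward (tight)** | $\frac{d^2+2d-1}{d^2+3d+1}$ | $2/5$ | $7/11$ |
| **Exact gradients, Lipschitz reward and gradient (tight)** | $\frac{2d-1}{2d+1}$ | $1/3$ | $3/5$ |

The explanation comes from inexact optimization. Acceleration tolerates small errors in the gradient [4], but it accumulates errors in the function values [6]. A Lipschitz gradient therefore permits full acceleration inside a bin. Without it, a fraction of the acceleration survives. Our algorithm recovers this fraction by sharing one gradient iterate across a region while keeping a separate average in each of many smaller cells.

Several ingredients are borrowed. Acceleration by averaging and optimism is due to [3, 11]. Averages kept per component appear in the finite-sum method of [12], which samples its components at random, whereas our cells arrive in any order. Splitting a bin and warm-starting its children appears in [13], where it leaves the rate unchanged. Our lower bounds build on smoothed maxima [9], randomly hidden directions [20], Nesterov's chain [15], and the random-matrix arguments used for a single linear system [5, 18].

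Our setting differs from [14] in several ways. We assume smoothness in the action, and we require the reward to be Lipschitz in the context on a neighborhood of the action set. We compete with all policies, so our lower bounds do not concern a fixed policy class. Our memory is sublinear in $T$, rather than independent of it.

## 2 PROBLEM FORMULATION

Let $C=[0,1]^d$ with $d\ge1$, and let $|\cdot|$ denote the $\ell_\infty$ norm on contexts. Let $\mathcal X$ be a known nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^k$, with projection $\mathrm{Proj}$. The reward $r:\mathbb R^k\times C\to\mathbb R$ is unknown, and $\nabla r$ denotes its gradient in the action.

In round $t$, the agent observes $c_t$, plays $y_t\in\mathcal X$, and receives

$$G_t=\nabla r(y_t,c_t)+\epsilon_t. \tag{1}$$

With $r^*(c)=\max_{x\in\mathcal X}r(x,c)$, the expected regret is

$$R_T=\sum_{t=1}^T\mathbb E\big[r^*(c_t)-r(y_t,c_t)\big]. \tag{2}$$

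This dominates the regret against any class of $\mathcal X$-valued policies.

Our noise model includes exact gradients.

**Assumption 1.** *The $\epsilon_t$ are IID and independent of the contexts, with $\mathbb E[\epsilon_t]=0$ and $\mathbb E\|\epsilon_t\|^2\le\sigma^2$ for a known $\sigma\in[0,1]$.*

The next assumption is the usual setting for acceleration.

**Assumption 2.** *For every $c$, the function $r(\cdot,c)$ is concave with a $1$-Lipschitz gradient on $\mathbb R^k$, and $\|\nabla r(x,c)\|\le1$ for $x\in\mathcal X$.*

The two notions of similarity are as follows.

**Assumption 3.** *$|r(x,c)-r(x,c')|\le|c-c'|$ for all $c,c'\in C$ and $\|x\|\le3$.*

**Assumption 4.** *$\|\nabla r(x,c)-\nabla r(x,c')\|\le|c-c'|$ for all $c,c'\in C$ and $x\in\mathcal X$.*

Let $\mathcal F_{\rm val}$ be the class of rewards satisfying Assumptions 2 and 3. Let $\mathcal F_{\rm grad}$ be the subclass that also satisfies Assumption 4. To treat both at once, set

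$$p=\frac{d+1}{d+2}\ \text{ for }\mathcal F_{\rm val},\qquad p=\frac12\ \text{ for }\mathcal F_{\rm grad}. \tag{3}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$.

## 3 RELAY: ACCELERATED ASCENT ACROSS CONTEXTS

Our algorithm, Relay, maintains a partition of $C$ into dyadic cubes, called *regions*. A region of side $s$ is divided into $q^d$ congruent *cells*, with ties on boundaries broken by a fixed rule. Its parameters are

$$(q,\tau)=\begin{cases}\big(\lceil 2s^{-1/(d+2)}\rceil,\ 1/q\big)&\text{for }\mathcal F_{\rm val},\\[2pt] \big(1,\ \sqrt s/2\big)&\text{for }\mathcal F_{\rm grad},\end{cases}\qquad \eta=\min\Big\{\frac1{8\tau},\frac{s}{\sigma^2}\Big\},\qquad N=\Big\lceil\frac{8q^d}{\tau}+\frac{2}{\eta s}\Big\rceil, \tag{4}$$

where $s/0=\infty$. In both cases,

$$\tau\le\tfrac12,\qquad \tau\asymp s^{1-p},\qquad q^d/\tau\asymp s^{-p},\qquad N\asymp s^{-p}+\sigma^2s^{-2}. \tag{5}$$

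> **Algorithm 1** Relay
>
> **Input:** the reward class and the noise level $\sigma$
>
> **Initialize:** one region $Q=C$, with any warm start $x_Q^0\in\mathcal X$ and $z_Q=x_Q^0$
>
> **for** $t=1,2,\ldots$ **do**
>
> 1. Observe $c_t$. Find its region $Q$ and its cell $A$ in $Q$.
> 2. If this is the first visit to $A$, play $y_t=x_Q^0$ and receive $G_t$.
> 3. Otherwise, compute $\tilde z_t=\mathrm{Proj}(z_Q+\eta G_A)$ and play $y_t=(1-\tau)x_A+\tau\tilde z_t$. Receive $G_t$ and set $z_Q\leftarrow\mathrm{Proj}(z_Q+\eta G_t)$.
> 4. Store $(x_A,G_A)\leftarrow(y_t,G_t)$.
> 5. If $Q$ has now served $N$ rounds, replace it by its $2^d$ dyadic children, with new unvisited cells. For each child $Q'$, set $x^0_{Q'}$ and $z_{Q'}$ to the average of the $N$ actions played in $Q$.
>
> **end for**

The choice of $q$ has a simple intuition. After about $q$ visits to each of $q^d$ cells, the shared iterate gives an accelerated error of order $q^{-d}q^{-2}$. Each cell accumulates about $q$ value errors of size $s/q$, for a total of $s$. Balancing gives $q^{d+2}\asymp1/s$.

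Each round takes at most two projections, $O(k)$ arithmetic for fixed $d$, and a lookup of the cell. The horizon is not needed. We now state our main results.

**Theorem 1 (Relay Regret Bound).** *Suppose Assumption 1 holds, let $r$ belong to $\mathcal F_{\rm val}$ or $\mathcal F_{\rm grad}$, and run Relay for that class. For every $k$, every $T$, and every context sequence fixed in advance,*

$$R_T\le B\Big(\sigma^{\frac2{d+2}}T^{\frac{d+1}{d+2}}+T^{1-\frac1{d+p}}\Big), \tag{6}$$

*where $B$ depends only on $d$. Relay stores at most $BT^{1-\frac{1-p}{d+p}}$ vectors in $\mathbb R^k$.*

By conditioning, (6) also holds for IID contexts with any distribution.

**Theorem 2 (Matching Lower Bound).** *There is a constant $B'$, depending only on $d$, with the following property. Let $T\ge1$, $\sigma\in[0,1]$ and $k\ge B'T^4$. Let $\mathcal X$ be the unit ball, and let the contexts be IID uniform on $C$. For either class and every possibly randomized algorithm, there are a reward in the class and noise satisfying Assumption 1 for which*

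$$R_T\ge\frac1{B'}\Big(\sigma^{\frac2{d+2}}T^{\frac{d+1}{d+2}}+T^{1-\frac1{d+p}}\Big). \tag{7}$$

Substituting (3) gives the rates in the abstract. In the worst case over $k$, Assumption 4 therefore improves the order of the minimax regret exactly when $\sigma^2=o\big(T^{-(d+3)/(d^2+3d+1)}\big)$.

## 4 PROOF OF THE REGRET BOUND

Fix the context sequence. The regions, and the rounds that each one serves, are then deterministic. The first lemma is the only place where the two reward classes need different arguments.

**Lemma 1 (Cell Inequality).** *Let $A$ be a cell with center $b$ in a region of side $s$. Let $c,c'\in A$, and let $x,y\in\mathcal X$ satisfy $\|x-y\|\le2\tau$. Set $g=\nabla r(y,c)$ and $g'=\nabla r(x,c')$. Then*

$$\langle g,y-x\rangle\le r(y,b)-r(x,b)-\tfrac14\|g-g'\|^2+2\tau s. \tag{8}$$

*Proof.* Let $w=x+g'-g$, so that $\|w\|\le3$. Smoothness, Assumption 3 and concavity give

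$$r(x,c')+\langle g',w-x\rangle-\tfrac12\|w-x\|^2\le r(w,c')\le r(y,c)+\langle g,w-y\rangle+|c-c'|.$$

Rearranging,

$$\langle g,y-x\rangle\le r(y,c)-r(x,c')-\tfrac12\|g-g'\|^2+|c-c'|. \tag{9}$$

For $\mathcal F_{\rm val}$, the cell has side $\tau s$. Thus $|c-c'|\le\tau s$, and replacing both contexts by $b$ costs at most another $\tau s$. This proves (8).

For $\mathcal F_{\rm grad}$, apply (9) with both contexts equal to $b$, and with gradients $\bar g=\nabla r(y,b)$ and $\bar g'=\nabla r(x,b)$. By Assumption 4, these are within $s/2$ of $g$ and $g'$. Hence

$$\langle g-\bar g,y-x\rangle\le\tau s,\qquad \tfrac12\|\bar g-\bar g'\|^2\ge\tfrac14\|g-g'\|^2-\tfrac12s^2.$$

Since $s^2/2\le\tau s$, we again obtain (8). ∎

Let $R_Q$ be the expected regret in the rounds served by $Q$. Measure the quality of its warm start by

$$\Delta_Q=\mathbb E\sup_{c\in Q}\big[r^*(c)-r(x^0_Q,c)\big].$$

**Lemma 2 (Regret in a Region).** *A region $Q$ of side $s$ satisfies $R_Q\le N(\Delta_Q/8+6s)$.*

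*Proof.* Let $u\in\mathcal X$ be optimal at the center of $Q$. Then $r^*(c)\le r(u,c)+s$ throughout $Q$.

Consider a round $t$ that revisits a cell with center $b$, and let $t'$ be the previous visit to that cell. Write $g_t=\nabla r(y_t,c_t)$. The update gives

$$\|y_t-y_{t'}\|\le2\tau,\qquad \tilde z_t-y_t=\frac{1-\tau}{\tau}(y_t-y_{t'}).$$

By concavity, $r(u,c_t)-r(y_t,c_t)\le\langle g_t,u-\tilde z_t\rangle+\langle g_t,\tilde z_t-y_t\rangle$. Apply Lemma 1 to the last term and use $\frac{1-\tau}{4\tau}\ge\eta$ to get

$$r^*(c_t)-r(y_t,c_t)\le\langle g_t,u-\tilde z_t\rangle+\frac{1-\tau}{\tau}\big[r(y_t,b)-r(y_{t'},b)\big]-\eta\|g_t-g_{t'}\|^2+3s. \tag{10}$$

Let $z$ and $z^+$ be the values of $z_Q$ before and after the round. The optimality conditions of the two projections give

$$2\eta\langle G_t,u-z^+\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|z-z^+\|^2,$$

$$2\eta\langle G_{t'},z^+-\tilde z_t\rangle\le\|z-z^+\|^2-\|\tilde z_t-z^+\|^2.$$

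Add these to $2\eta\langle G_t-G_{t'},z^+-\tilde z_t\rangle\le\eta^2\|G_t-G_{t'}\|^2+\|z^+-\tilde z_t\|^2$. The result is

$$\langle G_t,u-\tilde z_t\rangle\le\frac{\|z-u\|^2-\|z^+-u\|^2}{2\eta}+\frac\eta2\|G_t-G_{t'}\|^2. \tag{11}$$

Since $\epsilon_t$ is independent of $\tilde z_t$, the left side has the same expectation as $\langle g_t,u-\tilde z_t\rangle$. Also,

$$\frac\eta2\,\mathbb E\|G_t-G_{t'}\|^2\le\eta\,\mathbb E\|g_t-g_{t'}\|^2+2\eta\sigma^2\le\eta\,\mathbb E\|g_t-g_{t'}\|^2+2s.$$

The gradient differences therefore cancel when we substitute (11) into (10).

Now sum over the revisits. The distance terms telescope *over the region*, to at most $2/\eta$. The reward differences telescope *within each cell*, to at most $r^*(b)-r(x_Q^0,b)$. The first visit to each cell costs at most $\Delta_Q$ in expectation. Thus

$$R_Q\le q^d\Big(1+\frac{1-\tau}\tau\Big)\Delta_Q+\frac2\eta+5sN.$$

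The definition of $N$ gives $q^d/\tau\le N/8$ and $2/\eta\le sN$, which proves the lemma. ∎

**Proof of Theorem 1.** We first show by induction that $\Delta_Q\le24s$ for every region of side $s$. At the root, $\Delta_Q\le2$ by Assumption 2. Suppose that $Q$ splits, and let $\bar y$ be its average action. For $c\in Q$, concavity and Assumption 3 give

$$r^*(c)-r(\bar y,c)\le\frac1N\sum_{t\text{ served by }Q}\big[r^*(c_t)-r(y_t,c_t)\big]+2s.$$

By Lemma 2, each child $Q'$ has $\Delta_{Q'}\le\Delta_Q/8+8s\le11s\le24(s/2)$. This completes the induction and shows that $R_Q\le9sN$.

Let $n_s$ count the regions of side $s$ created by time $T$, and write $N_s$ for their lifetime. We have $n_s\le s^{-d}$. For $s<1$ we also have $n_s\le2^dT/N_{2s}$, since each parent served $N_{2s}$ rounds. By (5), $N_s\lesssim N_{2s}$ and $N_1\lesssim1$, so $n_sN_s\lesssim\min\{s^{-d}N_s,T\}$. Summing over dyadic $s$,

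$$R_T\lesssim\sum_s s\min\{s^{-d-p},T\}+\sum_s s\min\{\sigma^2s^{-d-2},T\}.$$

Since $d+p>1$, each sum decays geometrically on both sides of the scale where its two arguments agree. These scales are $T^{-1/(d+p)}$ and $(\sigma^2/T)^{1/(d+2)}$, which gives (6). The second sum vanishes if $\sigma=0$.

For the memory bound, (5) gives $n_s\lesssim\min\{s^{-d},Ts^p\}$ and $q^d\asymp s^{1-2p}$. The total number of cells is therefore

$$\sum_s n_sq^d\lesssim\sum_s s^{1-p}\min\{s^{-d-p},T\}\lesssim T^{1-\frac{1-p}{d+p}}.$$

Each cell and each region stores a constant number of vectors. ∎

## 5 PROOF OF THE LOWER BOUND

Throughout this section, $\mathcal X$ is the unit ball and the contexts are IID uniform. We draw the reward at random and bound the average regret, so we may fix the algorithm's random seed. Every construction extends to larger $k$ by adding coordinates that the reward ignores.

### 5.1 Lipschitz Rewards

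We place a stack of hidden directions above each point of a fine grid. A gradient uncovers only a few directions near the current context, and acting well requires digging deep into the nearby stacks.

**Proposition 1.** *For some $k\lesssim T^3$ and with exact gradients, every algorithm has $R_T\gtrsim T^{1-(d+2)/(d^2+3d+1)}$ on some $r\in\mathcal F_{\rm val}$.*

*Proof.* **Construction.** For an integer $m\ge12$, set $\delta=2^{-d}m^{-(d+3)}$. Divide $C$ into $M=\delta^{-d}$ cubes of side $\delta$. For each center $a$ and each $l\in\{1,\ldots,m\}$, allocate a separate block of $D=\lceil4T/\delta\rceil$ action coordinates. Draw $v_{a,l}$ uniformly from the unit sphere of this block, independently. These vectors are orthonormal. Define

$$F(x,c)=\max\Big\{-m\delta,\ \max_{a,l}\big[\sqrt\delta\,\langle v_{a,l},x\rangle-|c-a|-l\delta\big]\Big\},$$

$$f(x,c)=\min_w\Big\{F(w,c)+\tfrac12\|w-x\|^2\Big\},\qquad r=-f.$$

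The function $F$ is convex and $\sqrt\delta$-Lipschitz in $x$, and $1$-Lipschitz in $c$. By the standard properties of the Moreau envelope, $f$ is convex with a $1$-Lipschitz gradient, and $F-\delta/2\le f\le F$. Its gradient is $x-w^*$, where the minimizer $w^*$ lies within $\sqrt\delta$ of $x$. The envelope is also $1$-Lipschitz in $c$, so $r\in\mathcal F_{\rm val}$.

We will use the following locality property. Deleting affine pieces whose value at $x$ is below $F(x,c)-2\delta$ does not change $\nabla f(x,c)$. Indeed, each piece varies by at most $\delta$ within distance $\sqrt\delta$ of $x$, so the reduced maximum equals $F$ on that ball. The minimizer for the reduced maximum lies in the ball. Since $F$ dominates the reduced maximum everywhere, it is also the minimizer for $F$.

**The optimum.** Fix $c$, and let $J$ be the set of pairs $(a,l)$ with $|c-a|<m\delta$. Its size satisfies

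$$1\le|J|\le(2m)^dm=\frac1{m^2\delta}.$$

At the unit vector $x=-|J|^{-1/2}\sum_{i\in J}v_i$, each piece in $J$ is at most $-\sqrt{\delta/|J|}\le-m\delta$. Every other piece is at most $-m\delta$ as well. Hence

$$r^*(c)\ge m\delta. \tag{12}$$

**What the algorithm learns.** Let $b_t$ be the center of the cube containing $c_t$. Define depths by $H_0\equiv0$ and

$$H_t(a)=\max\big\{H_{t-1}(a),\ H_{t-1}(b_t)+6-|a-b_t|/\delta\big\}. \tag{13}$$

The depths are integers that depend only on the contexts. Let $S_t=\{(a,l):l\le H_t(a)\}$.

Consider an auxiliary run in which the feedback at time $t$ is computed from only the constant piece and the pieces in $S_t$. Given the contexts, its action $y_t$ is independent of the vectors outside $S_{t-1}$. Because the blocks are disjoint,

$$\mathbb E\sum_{i\notin S_{t-1}}\langle v_i,y_t\rangle^2\le\frac1D.$$

By Markov's inequality and a union bound, with probability at least $3/4$,

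$$|\langle v_i,y_t\rangle|\le\sqrt\delta\qquad\text{for all }t\le T\text{ and }i\notin S_{t-1}. \tag{14}$$

Assume (14), and write $H=H_{t-1}(b_t)$. Then

$$F(y_t,c_t)\ge-(H+\tfrac52)\delta.$$

To see this, use the piece $(b_t,H+1)$ if $H<m$, and the constant piece otherwise. On the other hand, a pair $(a,l)\notin S_t$ has $l\delta+|a-b_t|>(H+6)\delta$. Its piece has value at most

$$\delta-\big(|a-b_t|-\tfrac\delta2\big)-l\delta<-(H+\tfrac92)\delta.$$

By locality, the auxiliary feedback equals the true feedback. The two runs therefore coincide on (14). With (12) and $f\ge F-\delta/2$, we obtain

$$r^*(c_t)-r(y_t,c_t)\ge\big(m-3-H_{t-1}(b_t)\big)\delta. \tag{15}$$

**The depths grow slowly.** Set

$$\Phi_t=\frac1M\sum_ae^{H_t(a)},\qquad K=e^6\sum_{j\in\mathbb Z^d}e^{-|j|}.$$

By (13), $\Phi_t\le\Phi_{t-1}+(K/M)e^{H_{t-1}(b_t)}$. Since $b_t$ is uniform and independent of the past, $\mathbb Ee^{H_{t-1}(b_t)}=\mathbb E\Phi_{t-1}$. Thus $\mathbb E\Phi_t\le(1+K/M)^t$, and Jensen's inequality gives

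$$\mathbb EH_{t-1}(b_t)\le KT/M\qquad\text{for }t\le T.$$

Choose the smallest $m\ge12$ with $mM\ge8KT$. Then $H_{t-1}(b_t)\le m/2$ with probability at least $3/4$. By (15), each round has regret at least $m\delta/4$ with probability at least $1/2$. Regret in a round is always nonnegative, so

$$R_T\ge Tm\delta/8\asymp Tm^{-(d+2)}.$$

Finally, $mM=2^{d^2}m^{d^2+3d+1}$, so $m\asymp T^{1/(d^2+3d+1)}$. The dimension is $k=mMD\lesssim T^3$. ∎

### 5.2 Lipschitz Rewards and Gradients

The previous reward need not satisfy Assumption 4. We now use a quadratic reward whose Hessian is the same for all contexts. Placing a separate chain in separate coordinates for each bin would fail, because a single action could advance all the chains. We instead hide the chains in one random orthogonal matrix.

Let $O$ be a Haar-distributed $D\times D$ orthogonal matrix. Consider a procedure that adaptively requests products with $O$ or $O^\top$. Its observations determine $O$ on a subspace $V$, with image $V'=OV$. Conditionally on them, $O$ restricts to a Haar-distributed isometry $V^\perp\to V'^\perp$. This follows by induction from the invariance of Haar measure under rotation and inversion; see [5, Theorem 3.1] for the version with products by $O$ only.

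Each product that is not already determined thus reduces to one of two steps:

- A *forward* step submits a unit vector $v\perp V$. It receives $u=Ov$, which is uniform on the unit sphere of $V'^\perp$.
- A *backward* step is the same with $(O,V,V')$ replaced by $(O^\top,V',V)$.

Let $E$ be the $D\times M$ matrix whose columns are the first $M$ coordinate vectors. We write $e_j$ for the $j$th coordinate vector in either dimension.

**Lemma 3 (Certificates).** *Suppose the procedure requests $n$ products and $D\ge n+128n^3(M+2n)$. Let $V_i$ be the subspace $V$ after $i$ products. There are matrices $W_0=E,W_1,\ldots,W_n$, with $W_i$ determined by the first $i$ products, such that:*

*(a) At each product, the squared column norms increase by nonnegative amounts whose sum is at most $2$.*

*(b) With probability at least $7/8$, for all $i\le n$,*

$$E^\top W_i=I,\qquad W_i^\top(I-O)x=0\quad\text{for all }x\in V_i. \tag{16}$$

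*Proof.* Set $\zeta=1/(4n)$. Before a step, let $L$ be the span of $V$, $V'$, the columns of $E$, and the submitted vector $v$. Write $P$ for orthogonal projections. Call the step *good* if $\|P_Lu\|\le\zeta$. We have

$$\mathbb E\|P_Lu\|^2\le\frac{M+2n}{D-n}.$$

By Markov's inequality and a union bound, all steps are good with probability at least $7/8$. We leave $W$ unchanged at products that are already determined, and we freeze it from the first bad step onward.

Until that step, we maintain (16) and keep the columns of $W$ in the span of $V$, $V'$ and the columns of $E$. These conditions are symmetric under the exchange of $(O,V,V')$ and $(O^\top,V',V)$, so it suffices to treat a good forward step. Define

$$\hat u=\frac{P_{L^\perp}u}{\|P_{L^\perp}u\|},\qquad \alpha=\frac{W^\top(v-u)}{\langle\hat u,u\rangle},\qquad W^+=W+\hat u\alpha^\top.$$

Since $\hat u\perp L$, the old identities in (16) persist, and the choice of $\alpha$ gives $W^{+\top}(v-u)=0$. The squared norm of column $j$ increases by $\alpha_j^2$. It remains to prove that $\|\alpha\|^2\le2$.

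Fix a unit vector $\theta\in\mathbb R^M$. Let $w=W\theta$ and $\lambda=\|P_{V^\perp}w\|$, so that initially $\lambda=1$. By (16), $\langle w,x\rangle=\langle w,Ox\rangle$ on $V$. Hence $\|P_Vw\|=\|P_{V'}w\|$, and $\lambda$ also equals $\|P_{V'^\perp}w\|$. In particular, $\lambda$ is the same quantity for forward and backward steps.

Set $\mu=|\langle w,v\rangle|\le\lambda$. Since $u\perp V'$ and $P_{V'^\perp}w\in L$, we have $|\langle w,u\rangle|\le\zeta\lambda$. With $\kappa=(1+\zeta)/(1-\zeta)$, it follows that

$$\langle\alpha,\theta\rangle^2\le\frac{(\mu+\zeta\lambda)^2}{1-\zeta^2}\le\mu^2+(\kappa-1)\lambda^2.$$

The last inequality holds because the middle expression minus $\mu^2$ is increasing in $\mu$, with equality at $\mu=\lambda$. After the step,

$$\lambda_+^2=\lambda^2-\mu^2+\langle\alpha,\theta\rangle^2\le\kappa\lambda^2.$$

By induction, $\langle\alpha,\theta\rangle^2\le\lambda_+^2\le\kappa^n\le e^{2/3}<2$. This holds for every unit $\theta$, so $\|\alpha\|^2\le2$. ∎

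**Proposition 2.** *For some $k\lesssim T^4$ and with exact gradients, every algorithm has $R_T\gtrsim T^{1-2/(2d+1)}$ on some $r\in\mathcal F_{\rm grad}$.*

*Proof.* **Construction.** Let $m$ be the smallest integer with $m\ge1920$ and $m^{2d+1}\ge5120\,T$. Divide $C$ into $M=m^{2d}$ cubes of side $m^{-2}$. Let $j(c)$ index the cube containing $c$. Let $\beta(c)\le1/(6m^2)$ be one third of the distance from $c$ to that cube's boundary.

The map $c\mapsto\beta(c)e_{j(c)}$ is $\frac13$-Lipschitz. This is immediate within a cube, and for points in different cubes $\beta(c)+\beta(c')\le|c-c'|/3$.

Take $n=2T$, and let $D$ be the least integer satisfying the condition of Lemma 3 and $D\ge m^3+m$. Then $k=D+M\lesssim T^4$. For $x=(x',x'')\in\mathbb R^D\times\mathbb R^M$, define

$$\rho(x)=(I-O)x'-m^{-1/2}Ex'',\qquad r(x,c)=\beta(c)\,x''_{j(c)}-\tfrac1{20}\|\rho(x)\|^2.$$

Since $\|\rho(x)\|\le\sqrt5\|x\|$, the Hessian has norm at most $1/2$, and $r\in\mathcal F_{\rm grad}$.

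Fix a round $t$, and abbreviate $j=j(c_t)$ and $\beta=\beta(c_t)$. These two variables are independent of each other and of the past. All probabilities below are conditional on $\beta$.

**The optimum.** For $1\le l\le m$, compute $O^le_j$ by $l$ products with $O$. The result is a unit vector in the span of at most $l$ orthonormal responses $u$, each satisfying $\mathbb E\langle e_j,u\rangle^2\le1/(D-m)$. Hence

$$\mathbb E|\langle e_j,O^le_j\rangle|\le\sqrt{m/(D-m)}\le1/m.$$

Set

$$a=\sum_{l=0}^{m-1}\Big(1-\frac lm\Big)O^le_j,\qquad b=\sum_{l=1}^mO^le_j,\qquad\text{so that}\quad(I-O)a=e_j-\frac bm.$$

Expanding the squares shows that $\mathbb E\|a\|^2$ and $\mathbb E\|b\|^2$ are at most $2m$. Thus $\|a\|^2+\|b\|^2\le32m$ with probability at least $7/8$.

On this event, take $x=\theta(m^{-1/2}a,e_j)$ with $\theta=\beta m^2/4\le1/24$. Then $\|x\|^2\le33\theta^2\le1$, and $\rho(x)=-\theta m^{-3/2}b$. Therefore

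$$r^*(c_t)\ge\beta^2m^2\Big(\frac14-\frac1{10}\Big)\ge\frac{\beta^2m^2}8. \tag{17}$$

**The played action.** The gradient at $y_t=(y_t',y_t'')$ can be computed from the two products $Oy_t'$ and $O^\top\rho(y_t)$. Given the contexts, the entire run is therefore a procedure to which Lemma 3 applies, and $y_t'\in V_{2t}$.

Let $w=W_{2t}e_j$. On the event (16), $\langle w,\rho(y_t)\rangle=-m^{-1/2}y''_{t,j}$. By Cauchy–Schwarz,

$$r(y_t,c_t)\le\beta y''_{t,j}-\frac{(y''_{t,j})^2}{20m\|w\|^2}\le5\beta^2m\|w\|^2. \tag{18}$$

The matrix $W_{2t-2}$ is independent of $c_t$, and its squared column norms sum to at most $M+4T$. Since $j$ is uniform, with probability at least $7/8$,

$$\|w\|^2\le\|W_{2t-2}e_j\|^2+4\le12+\frac{32T}M\le\frac m{80}.$$

Then (18) is at most $\beta^2m^2/16$. Combining this with (17), the regret in round $t$ is at least $\beta^2m^2/16$ with probability at least $5/8$. Since $\mathbb E\beta^2\asymp m^{-4}$ and $m\asymp T^{1/(2d+1)}$, we conclude that $R_T\gtrsim T/m^2\asymp T^{1-2/(2d+1)}$. ∎

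### 5.3 Noisy Gradients

The remaining term follows from the classical Assouad argument [19], which we include for completeness.

**Proposition 3.** *For $k=1$ and $\epsilon_t\sim\mathcal N(0,\sigma^2)$ with $0<\sigma\le1$, every algorithm has $R_T\gtrsim\sigma^{2/(d+2)}T^{(d+1)/(d+2)}$ on some $r\in\mathcal F_{\rm grad}$.*

*Proof.* Use cubes of side $s=1/\lceil(T/\sigma^2)^{1/(d+2)}\rceil$, and define $j(c)$ and $\beta(c)\le s/6$ as above. Draw independent uniform signs $\omega_j$, and let

$$r(x,c)=\omega_{j(c)}\beta(c)x.$$

This reward belongs to $\mathcal F_{\rm grad}$. Flipping one sign changes the law of the history by a Kullback–Leibler divergence of at most

$$Ts^d\,\frac{(s/3)^2}{2\sigma^2}\le\frac1{18}.$$

By Pinsker's inequality, the total variation distance is at most $1/6$. Hence $\mathbb E[\omega_{j(c_t)}y_t\mid c_t]\le1/6$, and each round has expected regret at least $\frac56\mathbb E\beta(c_t)\asymp s$. ∎

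**Proof of Theorem 2.** Zero noise satisfies Assumption 1 for every $\sigma$. Propositions 1 and 2 therefore give the term $T^{1-1/(d+p)}$ for their respective classes. Proposition 3 gives the noise term for both classes, because $\mathcal F_{\rm grad}\subset\mathcal F_{\rm val}$. The larger of the two terms is at least half their sum, which proves (7). ∎
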